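# Federated Diffusion Sampling with Short-Lived Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

A server can sample from a mixture of locally trained diffusion models by querying them, but existing schemes keep the same clients for all $T$ denoising steps. We determine how far this requirement can be relaxed when clients are anonymous, are drawn independently at random, and leave after at most $r$ forward passes. Suppose that the clients run $T$-step Gaussian samplers whose trajectory laws have pairwise $\chi^2$ divergence at most $\kappa\ge1$. For total variation error $\varepsilon\le1/10$, we prove that $r=\Theta(\min\{T,\log(\kappa/\varepsilon)\})$ is necessary and sufficient in the worst case, in every dimension. Our protocol uses $T^{O(\log(\kappa/\varepsilon))}$ client visits per sample. This is optimal up to the constant in the exponent when $r\le T^{1/6}$ and both $T$ and $\kappa/\varepsilon$ are large. If only the KL divergences are bounded, by $D\ge1$ with $D/\varepsilon\gtrsim\log T$, the optimal $r$ becomes $\min\{T,\sqrt{TD/\varepsilon}\}$ up to factors of $\log T$.

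## 1 Introduction

Hahn and Lee [1] cast federated synthetic data generation as sampling from a mixture of local diffusion models. In their framework, DfD, the server collects noise predictions from all clients at every step and combines them into one update. Their analysis assumes a bound $\kappa$ on the pairwise $\chi^2$ divergence between clients. They restrict attention to the cross-silo setting and leave partial participation for future work.

In cross-device federated learning (FL), a client does little computation and may never return [2]. This is also where cooperation becomes necessary. If one client can run all $T$ steps, the server samples the mixture exactly by delegating to a random client. If no client can, a sample must be passed between clients whose models disagree. Each client's proper weight then depends on the likelihood it assigns to the whole trajectory so far, most of which it has no time to evaluate.

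We ask how many forward passes one client must run, and show that the answer is governed by the dissimilarity assumption. Our results concern $T$-step Gaussian samplers and error $\varepsilon\le1/10$, with dissimilarity measured between trajectory laws.

- **Bounded $\chi^2$.** For $\kappa\ge1$, the optimal number of passes per client is $\Theta(\min\{T,\log(\kappa/\varepsilon)\})$. It stays bounded as the dimension and the number of steps grow.
- **The price of short visits.** Our protocol needs $T^{O(\log(\kappa/\varepsilon))}$ visits. For large $T$ and $\kappa/\varepsilon$, any protocol needs $T^{\Omega(\log(\kappa/\varepsilon))}$ visits, even if each client runs $T^{1/6}$ passes.
- **Bounded KL.** For a KL bound $D\ge1$ with $D/\varepsilon\gtrsim\log T$, the optimal number of passes is $\min\{T,\sqrt{TD/\varepsilon}\}$ up to factors of $\log T$. Weakening $\chi^2$ to KL can therefore increase the load on each client exponentially.

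## 2 Related Works

**Mixtures of Diffusion Models.** The weights that combine local scores have been obtained from trained classifiers or routers [3, 4], from norms of the predictions [1], and from likelihoods accumulated along the trajectory [5]. The first approach needs additional training. The other two evaluate the same models at every step. For a single model with polynomially accurate scores, sampling takes $\tilde\Theta(\sqrt d)$ queries in the worst case [6, 7]. Delegation therefore leaves a dimension-dependent load on one client. We are not aware of earlier bounds on the load per client when clients cannot be recalled.

**Populations Observed Through Few Queries.** Our access model resembles learning mixtures from a few observations per individual [8, 9], and the huge object model of property testing [10]. The link between indistinguishability under few queries and polynomial approximation is developed in [11].

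We borrow several classical tools. Estimating an exponential by products of randomly sampled increments is standard in exact simulation [12], and our polynomial is an Euler sum of the exponential series [13]. The lower bounds use coset coding [14] and a variant of Špalek's dual polynomial for OR [15]. The KL upper bound uses the approximation of AND from [16]. What is new is the characterization of the load by trajectory divergences, including the matching bound on visits.

## 3 Preliminaries

### 3.1 Diffusion Samplers

We index steps in the order of generation. Client $i$ holds measurable maps $\mu_{i,t}:\mathbb R^d\to\mathbb R^d$, which define the sampler

$$x_0\sim\mathcal N(0,I_d),\qquad x_t=\mu_{i,t}(x_{t-1})+\sigma_tz_t,\qquad t=1,\dots,T.\tag{1}$$

The $z_t$ are independent standard Gaussians, and the scales $\sigma_t>0$ are public. In DDPM [17], one evaluation of $\mu_{i,t}$ is one forward pass of the noise predictor.

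Let $\varphi$ be the standard Gaussian density and put $\ell_{i,t}=\log\mathcal N(x_t;\mu_{i,t}(x_{t-1}),\sigma_t^2I_d)$. The trajectory $\mathbf x=(x_0,\dots,x_T)$ has density $P_i=\varphi(x_0)\exp\sum_t\ell_{i,t}$.

A *population* is a finite set of clients with weights $w_i>0$ summing to one. We write $\mathbb E_i$ for the average over $i\sim w$, and $P^*=\mathbb E_iP_i$. The target $p^*$ is the law of $x_T$ under $P^*$.

### 3.2 Short-Lived Clients

**Definition 3.1** (Protocol). In a *session*, a client $i\sim w$ is drawn independently and its index is hidden. The server may make adaptive queries $(t,x)\mapsto\mu_{i,t}(x)$. An *$(r,n)$-protocol* opens at most $n$ sessions, possibly concurrently, makes at most $r$ queries in each, and outputs a point. It is *$\varepsilon$-accurate* if the law of this point is within total variation distance $\varepsilon$ of $p^*$.

**Assumption 3.2** (Bounded $\chi^2$). $\chi^2(P_i\Vert P_j)\le\kappa$ for all $i,j$, where $\kappa\ge1$.

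**Assumption 3.3** (Bounded KL). $D_{\rm KL}(P_i\Vert P_j)\le D$ for all $i,j$, where $D\ge1$.

Assumption 3.2 is the trajectory version of Assumption C.6 in [1], and is stronger in general. Section 5 relates the two.

Let $r_{\chi^2}$ be the least $r$ for which some $(r,n)$-protocol with finite $n$ is $\varepsilon$-accurate on every population satisfying Assumption 3.2. Define $r_{\rm KL}$ in the same way from Assumption 3.3. The server knows the bound $\kappa$ or $D$, but not the population or its size.

Throughout, $T\ge2$ and $0<\varepsilon\le1/10$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The theorems hold for every $d\ge1$ and every choice of the $\sigma_t$.

## 4 Proposed Method

### 4.1 Polynomial Reweighting

The geometric mean $G=\prod_iP_i^{w_i}$ factorizes over steps, so it can be approximated with one query per session. To turn it into $P^*$, the server needs the weight $\mathbb E_i\exp(\log(P_i/G))$. The exponent is a sum of $T$ increments, and its $j$-th power can be estimated without bias from $j$ queries. We therefore replace the exponential by the polynomial

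$$q(v)=\sum_{j=0}^r\gamma_jv^j,\qquad\gamma_j=\frac{\Pr[\mathrm{Bin}(r,4/5)\ge j]}{j!}.\tag{2}$$

**Lemma 4.1** (Approximation on the whole line). *For all real $v$,*
$$|e^v-q(v)|\le\tfrac32(3/5)^r\max\{e^{2v},e^{-v}\}.$$

The exponents $2$ and $-1$ are exactly the ones that $\chi^2$ controls.

**Lemma 4.2** (Two-sided moments). *Let $U=\mathbb E_iP_i^2$, $V=\mathbb E_iP_i^{-1}$ and $H=UV$. Under Assumption 3.2,*
$$G\le P^*,\qquad (P^*)^2/G\le U/G\le H,\qquad G^2V\le H,\qquad\int H\le1+\kappa.$$

### 4.2 Relay and Reweight

Algorithm 1 has parameters $r,m_1,m_2,M$. Write $\operatorname{clip}$ for projection onto $[0,M]$.

**Algorithm 1.** Repeat the following trial up to $\lceil2M\log(2/\varepsilon)\rceil$ times, and return $x_T$ from the first accepted trial. If none is accepted, return $0$.

**(A) Relay.** Draw $x_0\sim\mathcal N(0,I_d)$. For $t=1,\dots,T$:

1. Query $(t,x_{t-1})$ in $m_1$ new sessions, obtaining $y_1,\dots,y_{m_1}$ with mean $\bar y$.
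2. Put $S=\frac1{m_1}\sum_a\|y_a-\bar y\|^2/\sigma_t^2$, and abort the trial with probability $1-e^{-S/2}$.
3. Draw $x_t\sim\mathcal N(\bar y,\sigma_t^2I_d)$ and record $\hat\ell_t=\frac1{m_1}\sum_a\log\mathcal N(x_t;y_a,\sigma_t^2I_d)$.

**(B) Spot checks.** Open $m_2$ new sessions. In each, draw $t_1,\dots,t_r$ independently and uniformly from $[T]$, query the trajectory at these steps, and compute
$$Z=\sum_{j=0}^r\gamma_j\prod_{a=1}^jT(\ell_{i,t_a}-\hat\ell_{t_a}).$$
Let $\hat W$ be the average of the $m_2$ values.

**(C) Acceptance.** Accept with probability $\operatorname{clip}(\hat W)/M$.

### 4.3 Theoretical Analysis

All proofs are in the appendix.

**Theorem 4.3** (Logarithmic sessions suffice). *Under Assumption 3.2, Algorithm 1 with suitable $m_1,m_2,M$ is an $\varepsilon$-accurate $(r,n)$-protocol with*
$$r=\lceil2\log(C\kappa/\varepsilon)\rceil,\qquad n\le(\kappa/\varepsilon)^C(8T)^{2r}.$$

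No number of clients can compensate for much shorter sessions.

**Theorem 4.4** (Logarithmic sessions are necessary). *We have*
$$r_{\chi^2}>\min\Big\{\frac T{10},\ \frac1{360}\log\frac\kappa{4\varepsilon}\Big\}.$$
*This holds even if a session may make arbitrarily many queries at each of $r$ timesteps.*

Delegation gives $r_{\chi^2}\le T$, so $r_{\chi^2}=\Theta(\min\{T,\log(\kappa/\varepsilon)\})$. The second sentence of Theorem 4.4, with $r=1$, covers DfD run with a fresh anonymous cohort at each step. It applies whatever the cohort size, batch size or weighting formula.

The large number of sessions in Theorem 4.3 is also unavoidable.

**Theorem 4.5** (Number of sessions). *Suppose $T\ge C$, $\kappa/\varepsilon\ge C$ and $r\le T^{1/6}$. Every $(r,n)$-protocol that is $\varepsilon$-accurate on all populations satisfying Assumption 3.2 has*
$$n\ge T^{\,c\log(\kappa/\varepsilon)}.$$

For such $T$ and $\kappa/\varepsilon$, the optimal $n$ is thus $T^{\Theta(\log(\kappa/\varepsilon))}$ throughout the range $C\log(\kappa/\varepsilon)\le r\le T^{1/6}$.

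### 4.4 Weaker Dissimilarity

**Theorem 4.6** (Square-root law under KL). *Let $B=D/\varepsilon$. Then*
$$r_{\rm KL}\le\min\{T,\ C\sqrt{TB}\,\log T\}.$$
*If $B\ge C\log T$, then also*
$$r_{\rm KL}\ge c\min\{T,\ \sqrt{TB/\log T}\}.$$

For example, take $\kappa=T$ and a small constant $\varepsilon$. The $\chi^2$ bound allows sessions of length $\Theta(\log T)$. Its consequence $D=\log(1+T)$, used alone, requires sessions of length $\Omega(\sqrt T)$.

## 5 Results for Accurate Denoisers

The preceding theorems allow arbitrary networks and compare their trajectories. The logarithmic bounds also have counterparts for accurate denoisers, with $\chi^2$ measured between the data laws.

For $Y=X+\sigma Z$, the *excess loss* of a denoiser $\hat m$ is $\sigma^{-2}\mathbb E\|\hat m(Y)-\mathbb E[X\mid Y]\|^2$. This is its noise prediction loss minus the optimal loss. In this section, a query evaluates a client's denoiser at any point and any noise level.

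**Proposition 5.1.** *Consider finite populations of compactly supported data laws with pairwise $\chi^2$ divergence at most $\kappa\ge1$.*

1. *Fix such a population with exact denoisers, and fix $\sigma>0$. On every sufficiently fine uniform grid in signal-to-noise ratio, Algorithm 1 with $r=O(\log(\kappa/\varepsilon))$ samples within total variation $\varepsilon$ of the data mixture convolved with $\mathcal N(0,\sigma^2I_d)$.*
2. *Let $r\ge1$, $\kappa\ge4\varepsilon\cdot200^{10r}$ and $\delta>0$. There are two such populations on $[-1,1]^{10r+1}$, with denoisers of excess loss at most $\delta$ at every noise level, that sessions of length $r$ cannot distinguish. Their data mixtures are more than $3\varepsilon$ apart in total variation.*

## 6 Limitation and Discussion

These are worst-case complexity results. The constants are large, and we report no experiments. Algorithm 1 minimizes the work of one client at a high total cost, and Theorem 4.5 shows that avoiding this cost requires longer sessions or more structure. The protocol behind Theorem 4.6 uses a finite but very large number of sessions.

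Small denoising loss does not by itself transfer a $\chi^2$ bound from data laws to trajectories. We therefore claim the logarithmic upper bound only under Assumption 3.2 or for exact denoisers. The optimal number of sessions for $T^{1/6}<r<T$ remains open, as does $r_{\rm KL}$ when $D/\varepsilon\ll\log T$.

## 7 Conclusion

Cooperative diffusion sampling extends to anonymous, short-lived clients. With trajectory $\chi^2$ divergences bounded by $\kappa$, each client needs $\Theta(\min\{T,\log(\kappa/\varepsilon)\})$ forward passes. Under a KL bound alone, the load can grow like $\sqrt T$.

# Appendix

## A Proofs of the Upper Bounds

### A.1 Proof of Lemma 4.1

The function $g(u)=4u/(5-u)$ is the generating function of the waiting time for a success in Bernoulli$(4/5)$ trials. The coefficients of $u^0,\dots,u^r$ in $g(u)^j$ therefore sum to $\Pr[\mathrm{Bin}(r,4/5)\ge j]$. Writing $e^{vg(u)}=\sum_kq_k(v)u^k$, we get $q=\sum_{k\le r}q_k$. Since $g(1)=1$, we also have $e^v=\sum_kq_k(v)$.

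The map $g$ sends the circle $|u|=5/3$ to the circle with diameter $[-1,2]$. Cauchy's estimate gives $|q_k(v)|\le(3/5)^k\max\{e^{2v},e^{-v}\}$. Summing over $k>r$ proves the claim. ∎

### A.2 Proof of Lemma 4.2

Jensen's inequality gives $G\le P^*\le\sqrt U$ and $1/G\le V$, which imply the pointwise bounds. Moreover, $\int H=\sum_{i,j}w_iw_j\int P_i^2/P_j\le1+\kappa$. ∎

### A.3 Technical Lemmas

**Lemma A.1** (Rejection). *Suppose a trial accepts a trajectory with sub-probability density $F/M$, where $\|F-P^*\|_1\le\varepsilon/2$. Then returning the first acceptance among $\lceil2M\log(2/\varepsilon)\rceil$ independent trials is $\varepsilon$-accurate.*

*Proof.* Since $\int F\ge1/2$, all trials fail with probability at most $\varepsilon/2$. The total variation distance from $F/\int F$ to $P^*$ is at most $\frac12(|1-\int F|+\|F-P^*\|_1)\le\varepsilon/2$. ∎

**Lemma A.2** (Increments). *Let $\bar\mu_t=\mathbb E_i\mu_{i,t}$ and $\Delta_{i,t}=(\mu_{i,t}-\bar\mu_t)(x_{t-1})/\sigma_t$. Under Assumption 3.2, for all $i,i',t$,*
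$$\mathbb E_{P^*}e^{|\ell_{i,t}-\ell_{i',t}|/4}\le2+\kappa,\qquad\mathbb E_{P^*}\|\Delta_{i,t}\|^4\le C\kappa.$$

*Proof.* Fix $j$. Let $L_t$ be the ratio of the densities of $(x_0,\dots,x_t)$ under $P_j$ and $P_i$. Data processing gives $\mathbb E_{P_j}L_t\le1+\kappa$, and $\mathbb E_{P_j}L_t^{-1}=1$. Thus $\mathbb E_{P_j}e^{|\log L_t|}\le2+\kappa$. Since $\ell_{j,t}-\ell_{i,t}=\log L_t-\log L_{t-1}$, Cauchy–Schwarz yields
$$\mathbb E_{P_j}e^{|\ell_{j,t}-\ell_{i,t}|/2}\le2+\kappa.\tag{A1}$$
Apply (A1) to $i$ and $i'$, use Cauchy–Schwarz again, and average over $j$. This gives the first claim.

Under $P_j$, the conditional mean of $\ell_{j,t}-\ell_{i,t}$ given $x_{t-1}$ is $\|\mu_{i,t}-\mu_{j,t}\|^2/(2\sigma_t^2)$. Jensen's inequality and (A1) give $\mathbb E_{P_j}\|\mu_{i,t}-\mu_{j,t}\|^4/\sigma_t^4\le32(2+\kappa)$. The second claim follows by the triangle inequality in $L^4(P_j)$ and averaging over $j$. ∎

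### A.4 Proof of Theorem 4.3

Draw in advance the list $\mathbf a$ of the $m_1T$ clients used in stage (A). Completing the square gives
$$\hat G_t:=e^{\hat\ell_t}=e^{-S/2}\,\mathcal N(x_t;\bar y,\sigma_t^2I_d).$$
Given $\mathbf a$, the surviving trajectory therefore has sub-probability density $\hat G=\varphi(x_0)\prod_t\hat G_t$. Likewise $G=\varphi(x_0)\prod_tG_t$, where
$$G_t=e^{-S_0/2}\,\mathcal N(x_t;\bar\mu_t(x_{t-1}),\sigma_t^2I_d),\qquad S_0=\mathbb E_i\|\Delta_{i,t}\|^2.$$

**Relay error.** Let $\bar\Delta=(\bar y-\bar\mu_t(x_{t-1}))/\sigma_t$. Then
$$\int|\hat G_t-G_t|\,dx_t\le\|\bar\Delta\|+|S-S_0|/2.$$
Here $S$ is the empirical mean of $\|\Delta_{i,t}\|^2$ minus $\|\bar\Delta\|^2$. For fixed $x_{t-1}$, the expectation of the right side is therefore at most
$$\sqrt{S_0/m_1}+\sqrt{\mathbb E_i\|\Delta_{i,t}\|^4/m_1}+S_0/m_1.$$
Now telescope:
$$\hat G-G=\sum_t\varphi\,G_1\cdots G_{t-1}(\hat G_t-G_t)\hat G_{t+1}\cdots\hat G_T.$$
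The factors after step $t$ integrate to at most one. By the AM–GM inequality, the product before step $t$ is at most the corresponding marginal of $P^*$. Lemma A.2 gives
$$\delta:=\mathbb E_{\mathbf a}\|\hat G-G\|_1\le CT\sqrt{\kappa/m_1}.\tag{A2}$$

**Decomposition.** The accepted sub-density is $F/M$, where $F(\mathbf x)=\mathbb E[\hat G\operatorname{clip}(\hat W)]$. The expectation is over $\mathbf a$ and stage (B), with $\mathbf x$ fixed. Put $\rho=P^*/G$. Then
$$\|F-P^*\|_1\le M\delta+\int G(\rho-M)_++\int G\,\mathbb E|\operatorname{clip}\hat W-\operatorname{clip}\rho|.$$
The middle term is at most $\int G\rho^2/M\le(1+\kappa)/M$, by Lemma 4.2.

In the last term, the event $|\hat G-G|>G/2$ contributes at most $2M\delta$, by Markov's inequality. Outside this event,
$$|\operatorname{clip}(P^*/\hat G)-\operatorname{clip}\rho|\le M|G/\hat G-1|\le2M|\hat G-G|/G,$$
which contributes at most another $2M\delta$. It remains to bound $|\hat W-P^*/\hat G|$ when $G/2\le\hat G\le3G/2$.

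**Bias.** The times $t_a$ are independent, so
$$W:=\mathbb E[Z\mid\mathbf a,\mathbf x]=\mathbb E_i\,q\big(\log(P_i/\hat G)\big).$$
Lemmas 4.1 and 4.2 give
$$G\,|W-P^*/\hat G|\le\tfrac32(3/5)^r\,G\,(U/\hat G^2+\hat GV)\le9(3/5)^rH.$$
The right side integrates to at most $9(1+\kappa)(3/5)^r$.

**Variance.** Fix $i$, $\mathbf a$ and $t$, and put $Y=\ell_{i,t}-\hat\ell_t$. Lemma A.2 and convexity give $\mathbb E_{P^*}e^{|Y|/4}\le2+\kappa$. Hence
$$\mathbb E_{P^*}Y^{2j}\le4^{2j}(2j)!\,(2+\kappa)\le(8^jj!)^2(2+\kappa).$$
Since $\gamma_j\le1/j!$, Hölder's inequality gives, for every choice of $i$, $\mathbf a$ and $t_1,\dots,t_r$,
$$\|Z\|_{L^2(P^*)}\le\sqrt{2+\kappa}\sum_{j\le r}(8T)^j\le2\sqrt{2+\kappa}\,(8T)^r.$$
As $G\le P^*$, it follows that $\int G\,\mathbb E|\hat W-W|\le C(8T)^r\sqrt{\kappa/m_2}$.

**Choice of parameters.** Altogether,
$$\|F-P^*\|_1\le C\Big(MT\sqrt{\kappa/m_1}+\kappa/M+\kappa(3/5)^r+(8T)^r\sqrt{\kappa/m_2}\Big).$$
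Take $r$ as in the theorem, noting that $3/5<e^{-1/2}$. Then take $M$, $m_1$ and $m_2$, in this order, to be large constant multiples of $\kappa/\varepsilon$, $T^2\kappa^3/\varepsilon^4$ and $\kappa(8T)^{2r}/\varepsilon^2$. The error is at most $\varepsilon/2$, so Lemma A.1 applies. Each trial uses $m_1T+m_2$ sessions, which gives the bound on $n$. ∎

### A.5 Proof of the Upper Bound in Theorem 4.6

Delegation gives $r=T$, so assume $B\le T$. Note that $1/\varepsilon\le B$. We use the following result.

**Fact** [16]. For every $N$ and $0<\zeta\le1/3$, some multilinear polynomial of degree at most $C\sqrt{N\log(1/\zeta)}$ is within $\zeta$ of $y_1\cdots y_N$ on $\{0,1\}^N$.

By multilinearity, the same bound holds on $[0,1]^N$.

**Proposal.** Let a new client $a_t$ perform step $t$ of (1). Let $Q$ be the trajectory density given $\mathbf a=(a_1,\dots,a_T)$, and let $z_t$ be the noise used at step $t$. For a client $i$, put
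$$\Delta_t=(\mu_{i,t}-\mu_{a_t,t})(x_{t-1})/\sigma_t,\qquad R_t=\exp\big(\langle\Delta_t,z_t\rangle-\|\Delta_t\|^2/2\big).$$
Then $P_i/Q=\prod_tR_t$, and the chain rule gives
$$\mathbb E_{\mathbf a}D_{\rm KL}(P_i\Vert Q)=\tfrac12\mathbb E_{\mathbf a}\mathbb E_{P_i}\sum_t\|\Delta_t\|^2=\sum_jw_jD_{\rm KL}(P_i\Vert P_j)\le D.\tag{A3}$$

**Damping.** Let $\lambda=\sqrt{1+1/(16B)}$. For complex $u$, define
$$f_t(u)=\begin{cases}\exp\big(u\langle\Delta_t,z_t\rangle-\lambda^2\|\Delta_t\|^2/2\big),&\|\Delta_t\|^2\le1,\\ uR_t/\lambda,&1<\|\Delta_t\|^2\le32B,\\0,&\|\Delta_t\|^2>32B,\end{cases}$$
and $f=\prod_tf_t$. In each case $f_t(1)/R_t\in[0,1]$ and $1-f_t(1)/R_t\le(\lambda^2-1)\|\Delta_t\|^2/2$. By (A3),
$$\mathbb E_{\mathbf a}\mathbb E_Q|f(1)-P_i/Q|\le(\lambda^2-1)D=\varepsilon/16.$$

**Truncation.** For $|u|=\lambda$, we have $\mathbb E_Q[\,|f_t(u)|\mid x_0,\dots,x_{t-1}]\le1$, and so $\mathbb E_Q|f(u)|\le1$. By Cauchy's formula, the coefficient of $u^j$ in $f$ has $L^1(Q)$ norm at most $\lambda^{-j}$. Truncating the series for $f(1)$ at degree $k$ thus costs at most $\lambda^{-k}/(\lambda-1)$. This is at most $\varepsilon/16$ for some $k\le CB\log T$.

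Write $f_t(u)=\sum_jf_{t,j}u^j$. The truncated series is
$$\sum_{j_1+\dots+j_T\le k}\ \prod_{t:j_t>0}f_{t,j_t}\prod_{t:j_t=0}f_{t,0},$$
which has at most $(T+1)^k$ terms. By Cauchy's formula, each $|f_{t,j}|$ has conditional mean at most one. The first product therefore has $L^1(Q)$ norm at most one. The factors of the second product lie in $[0,1]$.

Replace each second product by the polynomial of the Fact, with $\zeta=\varepsilon/(16(T+1)^k)$. This costs at most $\varepsilon/16$ more. The result $\Psi_i$ satisfies
$$\mathbb E_{\mathbf a}\mathbb E_Q|\Psi_i-P_i/Q|\le3\varepsilon/16.$$
It is a fixed finite linear combination of products of coefficients $f_{t,j}$ at distinct steps. The number of steps in any product is at most
$$r=k+C\sqrt{T\log(1/\zeta)}\le C\sqrt{TB}\,\log T.$$

**Estimation and acceptance.** One session can evaluate a uniformly chosen term of $\Psi_i$. After rescaling, this is an unbiased estimate of $\mathbb E_i\Psi_i$. Each $f_{t,j}$ has conditional second moment at most $e^{32B}$, so the second moment of the estimate is bounded in terms of $T,D,\varepsilon$ alone. Averaging a number of sessions that depends only on these parameters gives $\hat W$ with $\mathbb E|\hat W-P^*/Q|\le\varepsilon/4$.

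Accept with probability $\operatorname{clip}(\hat W)/M$, where $\log M=4(D+1)/\varepsilon$. We have $\mathbb E_{P^*}\log_+(P^*/Q)\le D_{\rm KL}(P^*\Vert Q)+1$. Convexity of KL, (A3) and Markov's inequality then give
$$\mathbb E_{\mathbf a}\int(P^*-MQ)_+\le(D+1)/\log M=\varepsilon/4.$$
Hence $\|\mathbb E[Q\operatorname{clip}\hat W]-P^*\|_1\le\varepsilon/2$, and Lemma A.1 applies. ∎

## B Proofs of the Lower Bounds

All three bounds give each client a hidden codeword that its samples reveal. They differ in how hard one bit of the codeword is to read through queries.

### B.1 Tables

A *table* $u$ defines the following process. Draw a *context* $\omega$ from a finite distribution shared by all clients. For $t=1,\dots,T$, draw
$$\xi_t\sim\mathcal N\big(u(\omega,s_1,\dots,s_{t-1}),1\big),\qquad s_t=\operatorname{sign}\xi_t.$$

**Lemma B.1** (Embedding). *Any finite family of tables can be implemented by samplers (1) such that:*

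1. *The answer to a query is a fixed function of the query and of one table entry at that step. The position of this entry depends only on the query.*
2. *The pairwise $\chi^2$ and KL divergences are arbitrarily close to those between the laws of $(\omega,\xi)$.*
3. *A fixed function of $x_T$ has law arbitrarily close to that of $(\omega,s_1,\dots,s_T)$.*

*Proof.* It suffices to treat $d=1$, since other coordinates can be given mean zero. Label the histories $h=(\omega,s_1,\dots,s_t)$ by distinct integers $\nu(h)$, and let $L$ be large.

Define $h_0(x)=\omega$ by cutting the line into intervals with the required Gaussian masses. For $t\ge1$, let $h'$ be the history with $t-1$ signs for which $L\nu(h')$ is nearest to $x/\sigma_t$. Put
$$h_t(x)=\big(h',\ \operatorname{sign}(x/\sigma_t-L\nu(h'))\big),\qquad\mu_t(x)=\sigma_t\big(L\nu(h_{t-1}(x))+u(h_{t-1}(x))\big).$$
Property 1 is immediate.

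The substitution $\xi_t=x_t/\sigma_t-L\nu(h_{t-1}(x_{t-1}))$ is a bijection that does not depend on the client. Given $x_0$, the density of $\xi$ is $\prod_t\varphi(\xi_t-u(h_{t-1}(x_{t-1})))$. If $\max_t|\xi_t|<L/2$, then $h_t(x_t)=(\omega,s_1,\dots,s_t)$ for all $t$. As $L\to\infty$, the densities therefore converge pointwise to those of the table processes.

The entries are bounded, so these densities lie within a factor $e^{A(1+\|\xi\|_1)}$ of the standard Gaussian density, with $A$ independent of $L$. Dominated convergence gives properties 2 and 3. ∎

### B.2 Gadgets and Cosets

A *gadget* is a pair $\Gamma_{+},\Gamma_{-}$ of finitely supported laws on tables without context. It comes with a decoder that recovers $b$ from the signs with probability at least $0.995$ when the table is drawn from $\Gamma_b$.

For a list $\tau$ of positions and values, let $\Gamma_b(\tau)$ be the probability that the table agrees with $\tau$. Define the *bias*
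$$\beta(\tau)=\frac{\Gamma_+(\tau)-\Gamma_-(\tau)}{\Gamma_+(\tau)+\Gamma_-(\tau)},$$
with $0/0=0$. The empty list has bias zero.

**The code.** Fix $k\ge1$ and $J=10k$. A Hamming ball of radius $k$ in $\mathbb F_2^J$ has volume $v\le(10e)^k<2^{J/2}$. Let $\mathcal A$ be a maximal linear code with minimum distance greater than $k$. By maximality, the radius-$k$ balls around $\mathcal A$ cover the space. Hence $\mathcal C_0=\mathcal A^\perp$ has at most $v$ elements. Since $v^2<2^J$, some coset $\mathcal C_1$ of $\mathcal C_0$ is at distance greater than $k$ from $\mathcal C_0$. We view the elements of these cosets as sign vectors, and those of $\mathcal A$ as subsets of $[J]$.

**The two populations.** For $e\in\{0,1\}$, define a law $\Theta_e$ on tables as follows. Draw $b$ uniformly from $\mathcal C_e$. Concatenate $J$ independent blocks drawn from $\Gamma_{b_1},\dots,\Gamma_{b_J}$, where each block reads only its own signs. Pad with zero entries up to depth $T$.

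Population $e$ uses a table drawn from $\Theta_e$ in an *active* context, which has probability $4\varepsilon$. In the remaining context all entries are zero.

**The targets are far apart.** In the active context, the decoded word differs from $b$ in at most $k/20$ places on average. With probability at least $0.9$, it differs in fewer than $k/2$ places. The event that it lies at distance less than $k/2$ from $\mathcal C_0$ thus has probability at least $0.9$ under $\Theta_0$ and at most $0.1$ under $\Theta_1$.

The two mixtures are therefore at least $3.2\varepsilon$ apart, and more than $3\varepsilon$ apart after embedding. Consequently:

$$\text{an }\varepsilon\text{-accurate protocol has transcript laws more than }\varepsilon\text{ apart on the two populations.}\tag{B1}$$

**The sessions are close.** Split a list $\tau$ by blocks into $\tau_1,\dots,\tau_J$, and let $\bar\Gamma(\tau)=\prod_j\frac12(\Gamma_+(\tau_j)+\Gamma_-(\tau_j))$. The average of $\prod_{j\in I}b_j$ over either coset is $\pm1$ if $I\in\mathcal A$, and zero otherwise. Thus
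$$\Theta_e(\tau)=\bar\Gamma(\tau)\,\mathbb E_b\prod_j\big(1+b_j\beta(\tau_j)\big)=\bar\Gamma(\tau)\Big(1+\sum_{\emptyset\ne I\in\mathcal A}\pm\prod_{j\in I}\beta(\tau_j)\Big).\tag{B2}$$
Every $I$ in this sum has more than $k$ elements.

Once the server's randomness is fixed, the probability of a transcript is the product of $\Theta_e(\tau)$ over the lists $\tau$ of active entries revealed in its sessions. This remains true for adaptive queries and concurrent sessions.

**Dissimilarity.** Suppose that all entries at step $t$ have absolute value at most $a_t$. Integrating one step at a time with $\int\varphi(\xi-u)^2/\varphi(\xi-u')\,d\xi=e^{(u-u')^2}$ shows that any two clients satisfy
$$\chi^2\le4\varepsilon\Big(\exp\Big(4\sum_ta_t^2\Big)-1\Big).\tag{B3}$$

### B.3 Proof of Theorem 4.4

Let $k$ be the integer part of the claimed bound. If $k=0$, the claim is only that some query is needed, which is clear. Otherwise, use the gadget with one step and entry $3b$. Its sign equals $b$ with probability $\Phi(3)>0.995$, where $\Phi$ is the standard Gaussian distribution function.

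We have $10k\le T$, and (B3) gives $\chi^2\le4\varepsilon(e^{360k}-1)<\kappa$. By Lemma B.1, both populations can be embedded so that they satisfy Assumption 3.2.

A session that visits at most $k$ timesteps has $\beta(\tau_j)\ne0$ for at most $k$ blocks. Every product in the sum in (B2) then vanishes. The two transcript laws coincide, contradicting (B1). Hence $r_{\chi^2}\ge k+1$. ∎

### B.4 Proof of Theorem 4.5

**The gadget.** Let $N\ge225$ and $\psi(v)=1/(1+e^{-v})$. Draw $y$ uniformly from $\{\pm1\}^N$. At each step $t\le N$, the entry is $15y_t/\sqrt N$, regardless of the history. At step $N+1$, the entry after history $s\in\{\pm1\}^N$ is $3bg_s$. Given $y$, the signs $g_s$ are independent, with
$$\Pr[g_s=\pm1\mid y]=\psi\big(\pm\langle y,s\rangle/\sqrt N\big).$$
The decoder returns the last sign.

**Decoding.** Along a run, the products $y_ts_t$ are independent, with mean $2\Phi(15/\sqrt N)-1\ge10/\sqrt N$. By Hoeffding's inequality, $\langle y,s\rangle/\sqrt N\ge6$ except with probability $e^{-8}$. The decoder therefore fails with probability at most $e^{-8}+e^{-6}+\Phi(-3)<0.005$.

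**Bias.** A consistent list $\tau$ of at most $r$ entries fixes $y_t$ on a set $I$ with $|I|\le r$. It also fixes values $3v_s$ at no more than $r$ distinct final histories $s$. Split $\langle y,s\rangle/\sqrt N=\alpha_s+\eta_s$ into the contributions of $I$ and its complement. Then
$$\Gamma_b(\tau)=2^{-|I|}\,\mathbb E\prod_s\psi\big(bv_s(\alpha_s+\eta_s)\big)=2^{-|I|}\,\mathbb E\prod_s\psi\big(v_s(b\alpha_s+\eta_s)\big).$$
The second equality multiplies the unobserved coordinates of $y$ by $b$, which preserves their law. Since $\log\psi$ is 1-Lipschitz and $|\alpha_s|\le r/\sqrt N$, we get $|\log(\Gamma_+(\tau)/\Gamma_-(\tau))|\le2r^2/\sqrt N$. Hence $|\beta(\tau)|\le r^2/\sqrt N$.

**Counting sessions.** Take
$$k=\Big\lfloor\frac1{9360}\log\frac\kappa{4\varepsilon}\Big\rfloor\ge1,\qquad N=\Big\lfloor\frac T{10k}\Big\rfloor-1.$$
Here $4\sum_ta_t^2=4\cdot10k\cdot(225+9)=9360k$, so (B3) gives $\chi^2<\kappa$.

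If an accurate protocol with $r\le T^{1/6}$ exists, Theorem 4.4 forces $k\le r$. For large $T$, it follows that $N\ge T^{5/6}/20$ and $r^2/\sqrt N\le5T^{-1/12}$. The sum in (B2) is then at most
$$\zeta=2^{10k}(5T^{-1/12})^{k+1}<1/2$$
in absolute value. Thus $\Theta_1(\tau)\ge(1-2\zeta)\Theta_0(\tau)$ for every session, and the transcript laws are within $2n\zeta$ in total variation.

By (B1), $n\ge\varepsilon/(2\zeta)$. Since $\kappa\ge1$, we have $4\varepsilon\ge e^{-9360(k+1)}$. For large $T$,
$$n\ge(cT^{1/12})^{k+1}\ge T^{(k+1)/13}\ge T^{c\log(\kappa/\varepsilon)}.\qquad∎$$

### B.5 Proof of the Lower Bound in Theorem 4.6

**Two laws with matching moments.** Let $N\ge4$, $m=\lfloor\sqrt N\rfloor$ and $\mathcal X=\{0,1,4,\dots,m^2\}\cup\{2,3\}$. For $x\in\mathcal X$, put
$$\alpha_x=\frac{(m!)^2}{\prod_{y\in\mathcal X\setminus\{x\}}(x-y)}.$$
These are divided-difference weights on $m+3$ nodes, so they annihilate all polynomials of degree at most $m+1$. Their normalized positive and negative parts $\nu_+,\nu_-$ have disjoint supports and equal moments up to that degree.

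Direct computation gives $|\alpha_0|=1/6$ and, for $1\le j\le m$,
$$|\alpha_{j^2}|=\frac{2(m!)^2}{(m+j)!\,(m-j)!\,|j^2-2|\,|j^2-3|}\le\frac2{|j^2-2|\,|j^2-3|}.$$
For $x\in\{2,3\}$, we have $|\alpha_x|=\big(x\prod_{j=1}^m|1-x/j^2|\big)^{-1}\le C$. The common mean of $\nu_\pm$, which equals $\sum_xx|\alpha_x|/\sum_x|\alpha_x|$, is therefore at most an absolute constant $C_0$.

**The gadget.** Draw $X\sim\nu_b$ and mark a uniformly random set of $X$ of the $N$ steps. The entry is $\theta$ at marked steps and $-\theta$ elsewhere, where $\theta^2=2\log(200N)$. With probability at least $0.995$, the signs reveal the marked set. They then reveal $b$, because $\nu_+$ and $\nu_-$ have disjoint supports.

Given $X$, the probability of any pattern on at most $m$ steps is a polynomial in $X$ of degree at most $m$. Lists of at most $m$ entries thus have bias zero. In a session with $r\le km$ queries, at most $k$ blocks have nonzero bias, so (B2) gives $\Theta_0(\tau)=\Theta_1(\tau)$.

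**Enforcing the bound for every pair.** Rare clients have many marks, so we modify the populations. Split the active context into $\Lambda$ equally likely contexts, each with an independent table from $\Theta_e$. The separation of the targets is unchanged. Session probabilities factor over contexts, so the transcript laws still coincide.

Let $\bar X$ be a client's number of marks averaged over the active contexts. Two clients satisfy
$$D_{\rm KL}\le4\varepsilon\cdot2\theta^2(\bar X+\bar X').$$
Condition each population on $\bar X\le2JC_0$. All pairwise KL divergences are then at most $320C_0\varepsilon k\theta^2$.

By the law of large numbers, the conditioning changes each population by $o(1)$ in total variation as $\Lambda\to\infty$. For any fixed finite $n$, it also changes the targets and the transcript laws by $o(1)$. For large $\Lambda$, the targets remain more than $3\varepsilon$ apart while the transcript laws are within $\varepsilon$. This contradicts (B1).

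**Choice of parameters.** The claim is trivial for $T<40$. Otherwise take
$$k=\lfloor\min\{T/40,\ cB/\log T\}\rfloor,\qquad N=\lfloor T/(10k)\rfloor.$$
For small $c$, the KL bound is strictly below $D$, so Lemma B.1 yields populations satisfying Assumption 3.3. The hypothesis $B\ge C\log T$ ensures $k\ge1$. Hence $r_{\rm KL}>km\ge c\sqrt{kT}$, which is the claim. ∎

## C Proof of Proposition 5.1

**Part 1.** Let $X$ follow client $i$'s data law, let $W$ be an independent Brownian motion, and put $Y_s=sX+W_s$. The function $m_i(y,s)=\mathbb E[X\mid Y_s=y]$ is the exact denoiser at signal-to-noise ratio $s$, and it is bounded and continuous. By the innovations theorem and Girsanov's theorem [18], the law of $Y$ on $[0,\sigma^{-2}]$ has density
$$L_i=\exp\Big(\int\langle m_i,dY\rangle-\tfrac12\int\|m_i\|^2ds\Big)$$
with respect to Wiener measure. Data processing gives $\mathbb E[L_i^2/L_j]\le1+\kappa$, where the expectation is under Wiener measure.

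The Euler scheme for $dY=m_i\,ds+dW$ with step $\eta$ has the form (1), with a first map that ignores $x_0$. Its density $L_i^\eta$ relative to the Gaussian random walk is obtained by replacing the two integrals with left-endpoint sums. Thus $L_i^\eta\to L_i$ in probability as $\eta\to0$. Since the drifts are bounded, every positive and negative moment of $L_i^\eta$ is bounded uniformly in $\eta$.

It follows that $L_i^\eta\to L_i$ in $L^1$ and $\mathbb E[(L_i^\eta)^2/L_j^\eta]\to\mathbb E[L_i^2/L_j]$. For small $\eta$, Assumption 3.2 therefore holds with $2\kappa$, and the mixture law of $\sigma^2x_T$ is within $\varepsilon/2$ of the target. Apply Theorem 4.3 with accuracy $\varepsilon/2$ and rescale the output by $\sigma^2$.

**Part 2.** Use the cosets of Section B.2 with $k=r$ and $J=10r$. A client with codeword $b$ has data $X=(\Lambda^{-j}s_j)_{j=0}^J$, where the $s_j$ are signs and $\Lambda$ is large. Let $\Pr[s_0=1]=4\varepsilon$. Given $s_0=1$, the other signs are independent, with $\Pr[s_j=b_j]=0.995$. Given $s_0=-1$, they are independent and uniform.

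The pairwise $\chi^2$ divergence is at most $4\varepsilon\cdot200^J\le\kappa$. As in Section B.2, the two mixtures are at least $3.2\varepsilon$ apart.

At noise level $\sigma$, put $g_j=\Lambda^{-j}/\sigma$, and let $l$ minimize $|\log g_l|$. Then $g_j\ge\sqrt\Lambda$ for $j<l$, and $g_j\le1/\sqrt\Lambda$ for $j>l$. We define the denoiser coordinatewise and bound each contribution to the excess loss.

- For $j<l$, let $\hat m_j=\Lambda^{-j}\operatorname{sign}Y_j$. The contribution is at most $4g_j^2\Phi(-g_j)$.
- For $j>l$, let $\hat m_j=0$. The contribution is at most $g_j^2\le1/\Lambda$.
- If $l\ge1$, let $\hat m_l$ be $\mathbb E[X_l\mid Y_l,s_0]$ with $\operatorname{sign}Y_0$ substituted for $s_0$. By conditional independence, $\mathbb E[X_l\mid Y_l,s_0]=\mathbb E[X_l\mid Y,s_0]$, whose risk is at most the Bayes risk. The substitution is wrong with probability $\Phi(-g_0)$, so the contribution is at most $4g_0^2\Phi(-g_0)$.
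- If $l=0$, let $\hat m_0=\mathbb E[s_0\mid Y_0]$. When $g_0\ge\Lambda^{1/4}$, the contribution is at most $4g_0^2\Phi(-g_0)$. Otherwise, Pinsker's inequality and the Gaussian channel bound limit it to
$$2g_0^2\,I(s_0;Y_1,\dots,Y_J\mid Y_0)\le g_0^2\sum_{j\ge1}g_j^2\le J/\sqrt\Lambda.$$

The excess loss thus tends to zero as $\Lambda\to\infty$, uniformly in $\sigma$. Each query depends on at most one bit of $b$. Since $\mathcal A$ has minimum distance greater than $r$, any $r$ bits of $b$ are uniform under both cosets. Sessions of length $r$ therefore have the same law in the two populations. ∎
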